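\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{Exact and Approximate Equilibria in Matroid Congestion Games with Mixed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matroid congestion games in which each player minimizes a convex combination of total latency and bottleneck cost, where resource costs are non-negative and non-decreasing. Feldotto, Leder and Skopalik proved that pure Nash equilibria exist in three special cases, and that $d$-approximate ones exist if all ranks are at most $d$. We replace the three cases by a weaker condition on individual players. For arbitrary players we lower the factor $d$ to $(1+\sqrt{4d-3})/2$, which is optimal for $d=2$. If one more user raises resource costs by a factor of at most $\gamma$, we obtain the factor $4\gamma$ for all ranks. These equilibria can be computed in polynomial time. Under the same growth condition, a non-constructive argument gives $\max\{\gamma,1+\sqrt\gamma\}$, which is $1+\sqrt2$ for linear costs with non-negative coefficients.
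\end{abstract}

\section{Introduction}

The quality of a set of shared resources is often measured in two ways. Delays accumulate over the resources, whereas throughput is limited by the worst of them. Congestion games~\cite{RO73} describe the first effect and bottleneck congestion games~\cite{BA07} the second. Feldotto, Leder and Skopalik~\cite{FLS16} combined the two in \emph{congestion games with mixed objectives}, where every resource has a latency cost and a bottleneck cost and every player weighs them in her own way.

If the strategies are the bases of a matroid, such as the spanning trees of a network, either objective alone can be minimized greedily. Their combination behaves differently. A resource with low latency and high bottleneck cost may be a poor choice on its own, and a good one for a player who already has a bottleneck elsewhere. For this reason matroid games with mixed objectives can fail to have a pure Nash equilibrium. We ask which players cause this failure and how large their incentive to deviate has to be.

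\medskip
{\bf \noindent Our Contribution.}
The main existence theorem of~\cite{FLS16} provides a pure Nash equilibrium in singleton games, in matroid games with pure preferences, and in matroid games whose costs have a monotone dependence. For the remaining matroid games, the same paper provides a $d$-approximate equilibrium, where $d$ is the largest rank. Our main result, Theorem~\ref{thm:main}, strengthens both statements at once.

We introduce the class of \emph{aligned} players, which contains the players of all three cases and further ones. A resource is \emph{contested} if two players who are not aligned can use it. In every matroid game with non-negative, non-decreasing costs we compute in polynomial time a state in which all aligned players play best responses and no other player $i$ can improve by a factor of more than
\[
\min\Bigl\{\tfrac12\bigl(1+\sqrt{4d_i-3}\bigr),\ \bigl(4+5\sqrt{k_i}\bigr)\gamma\Bigr\}.
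\]
Here $d_i$ is her rank and $\gamma\ge1$ is a free parameter. The number $k_i$ is the maximum, over her strategies, of the number of contested resources on which one more user can raise a cost by a factor above $\gamma$. So the factor is always below $\sqrt d+\frac12$. It is at most $4$ if no resource is contested, and at most $2^{g+2}$ for polynomials of degree at most $g$ with non-negative coefficients. For such polynomials we also prove, without an efficient algorithm, the factors $1+\sqrt2$ for $g=1$ and $2^g$ for $g\ge2$.

Conversely, a single player who is not aligned can rule out every factor below $(1+\sqrt5)/2$ at rank $2$, and every factor below $2d/(d+1)$ at rank $d$. This settles rank $2$. We do not determine the optimal factor for larger ranks.

\medskip
{\bf \noindent Related Work.}
Milchtaich~\cite{MI96} proves that singleton games with player-specific costs have pure Nash equilibria. Ackermann et al.~\cite{AR09} extend this to matroids and Harks et al.~\cite{HKP18} to polymatroids, using that a single exchange restores optimality after one resource has become more expensive. The matroid results of~\cite{FLS16} are reductions to~\cite{AR09}, and Harks et al.~\cite{HKM21} use a reduction of this kind for non-separable costs. Our results on aligned players and our bound in terms of the rank refine the reduction of~\cite{FLS16}.

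Feldotto et al.~\cite{FLS17} consider general ways to aggregate a single cost value per resource. Takazawa~\cite{TA24} carries the existence theorem of~\cite{FLS16} over to player-specific and set-functional costs, keeping its assumptions. We know of no earlier improvement on the factor $d$ for matroid games with mixed objectives. For unrestricted strategy spaces, no factor below $3$ can be guaranteed even with linear costs~\cite{FLS16}.

Several of our tools have a history elsewhere. The ascending process is modeled on that of Kelso and Crawford~\cite{KC82}. The idea of letting agents run online algorithms within such a process is due to Kawase and Iwasaki~\cite{KI19}, who use it for approximately stable matchings. Our online rule uses the standard doubling technique~\cite{CK06} and the familiar linearization of a maximum by a threshold~\cite{OT03}. The bounded jump condition comes from Chien and Sinclair~\cite{CS11}. Rounding a fixed point by polyhedral integrality follows the treatment of indivisible goods by Danilov et al.~\cite{DKM01}.

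\medskip
{\bf \noindent Preliminaries.}
A \emph{matroid congestion game with mixed objectives} $\Gamma$ has players $N=\{1,\dots,n\}$ and a finite set $R$ of resources. Player $i$ has a preference value $\alpha_i\in[0,1]$, and her strategy space $\Sigma_i$ is the set of bases of a matroid on $R$ of rank $d_i\ge1$. Resource $r$ has non-decreasing latency and bottleneck cost functions $\ell_r,e_r:\{1,\dots,n\}\to\mathbb R_{\ge0}$. If $n_r(S)$ players use $r$ in the state $S=(S_1,\dots,S_n)$, then player $i$ pays
\[
c_i(S)=\alpha_i\sum_{r\in S_i}\ell_r(n_r(S))+(1-\alpha_i)\max_{r\in S_i}e_r(n_r(S)).
\]
She is \emph{$\beta$-satisfied} if $c_i(S)\le\beta\, c_i(B,S_{-i})$ for all $B\in\Sigma_i$. A state in which everybody is $\beta$-satisfied is a \emph{$\beta$-approximate pure Nash equilibrium}, and for $\beta=1$ a \emph{pure Nash equilibrium (PNE)}. Player $i$ has \emph{pure preferences} if $\alpha_i\in\{0,1\}$. The costs have a \emph{monotone dependence} if $e_r=f\circ\ell_r$ for all $r$ and one non-decreasing $f$.

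For $\gamma\ge1$, resource $r$ has \emph{$\gamma$-bounded jumps} if $\ell_r(x+1)\le\gamma\,\ell_r(x)$ and $e_r(x+1)\le\gamma\,e_r(x)$ for $1\le x<n$. Polynomials of degree at most $g$ with non-negative coefficients have $2^g$-bounded jumps. Running times refer to rational input and matroids given by independence oracles.

When a player $i$ is fixed, we write $L_r=\alpha_i\ell_r$ and $E_r=(1-\alpha_i)e_r$. For a vector $q=(q_r)_{r\in R}$ of congestion values and $B\subseteq R$ let
\[
C(B,q)=\sum_{r\in B}L_r(q_r)+\max_{r\in B}E_r(q_r),\qquad \OPT(q)=\min_{B\in\Sigma_i}C(B,q),
\]
where an empty maximum is $0$. Her \emph{view} of a state $S$ is the vector $v$ with $v_r=1+|\{j\ne i\mid r\in S_j\}|$, so that $c_i(B,S_{-i})=C(B,v)$. If $n_r(S)\le q_r\le n_r(S)+1$ for all $r$, then
\begin{equation}\label{eq:view}
v_r\le q_r\ \ (r\in S_i),\qquad v_r\ge q_r\ \ (r\notin S_i),\qquad q_r\le v_r+1\ \ (r\in R).
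\end{equation}
We write $x^+=\max\{x,0\}$. We will use that a minimum weight basis stays minimum when weights are lowered inside it and raised outside it. We also need two exchange properties~\cite{BR69} and the matroid intersection theorem of Edmonds~\cite{ED70}.
\begin{itemize}
\item[(M1)] For bases $B,B'$ there is a bijection $\pi:B\to B'$ that fixes $B\cap B'$ pointwise such that $B-r+\pi(r)$ is a basis for every $r\in B$.
\item[(M2)] For bases $B,B'$ and $r\in B\setminus B'$ there is an $s\in B'\setminus B$ such that $B-r+s$ and $B'-s+r$ are bases.
\item[(M3)] The intersection of the base polytopes of two matroids on the same ground set is the convex hull of the incidence vectors of their common bases.
\end{itemize}

\section{Existence of Pure Nash Equilibria}

Two distinct resources are \emph{exchangeable} for a player if they form the symmetric difference of two of her strategies. We call player $i$ \emph{aligned} if $d_i=1$ or if, for all exchangeable $r,s$ and all $x,y\in\{1,\dots,n\}$,
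\begin{equation}\label{eq:aligned}
L_r(x)<L_s(y)\quad\Longrightarrow\quad L_r(x)+E_r(x)\le L_s(y)+E_s(y).
\end{equation}
Thus latency and bottleneck cost may rank two resources differently, provided that the difference in latency weighs at least as much.

Pure preferences imply~\eqref{eq:aligned}, and so does a monotone dependence. Hence the next theorem contains the three cases of~\cite[Theorem~1]{FLS16}, and it allows them to occur together in one game. (Negative costs can be removed here by adding constants.) It also covers new players. For instance, if latencies are integers and bottleneck costs lie in $[0,\Delta]$, then every player with $\alpha_i\ge\Delta/(\Delta+1)$ is aligned.

\begin{theorem}\label{thm:exact}
A matroid congestion game with mixed objectives in which all players are aligned has a PNE, and one can be found in polynomial time.
\end{theorem}

The proof replaces a player's objective by an additive one in which bottleneck costs are discounted. The following lemma describes the loss.

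\begin{lemma}\label{lem:additive}
Fix a player $i$, a number $\lambda\in(0,1]$ and $v\in\{1,\dots,n\}^R$. Let $B\in\Sigma_i$ have minimum weight for $w(r)=L_r(v_r)+\lambda E_r(v_r)$.
\begin{enumerate}
\item We have $C(B,v)\le\max\{1/\lambda,\,1+(d_i-1)\lambda\}\cdot\OPT(v)$.
\item If $\lambda<1$ and the player satisfies~\eqref{eq:aligned}, then $C(B,v)=\OPT(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the arguments $v_r$. Let $B'$ attain $\OPT(v)$ and take $\pi$ from (M1). By the choice of $B$, we have $w(r)\le w(\pi(r))$ for all $r\in B$. Let $b\in B$ maximize $E_b$.
\begin{enumerate}
\item We have $L_b+E_b\le w(b)/\lambda\le L_{\pi(b)}/\lambda+E_{\pi(b)}$, and $L_r\le L_{\pi(r)}+\lambda E_{\pi(r)}$ for each of the other $d_i-1$ resources of $B$. Summation gives
\[
C(B,v)\le\frac1\lambda\sum_{s\in B'}L_s+\bigl(1+(d_i-1)\lambda\bigr)\max_{s\in B'}E_s .
\]
\item Let $r\in B$ and $s=\pi(r)$. We claim that $L_r\le L_s$ and $L_r+E_r\le L_s+E_s$. We may assume $r\neq s$, so the two are exchangeable. Note that $w=(1-\lambda)L+\lambda(L+E)$. If $L_s<L_r$, then~\eqref{eq:aligned} gives $w(s)<w(r)$, a contradiction. If $L_r<L_s$, the claim is~\eqref{eq:aligned}. If $L_r=L_s$, it follows from $w(r)\le w(s)$. Using the second inequality of the claim for $b$ and the first for all other resources, we get $C(B,v)\le C(B',v)$.\qedhere
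\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Every matroid congestion game with additive, player-specific, non-decreasing costs has a PNE that can be computed in polynomial time~\cite{AR09}. Apply this to the costs $L_r+\lambda E_r$, with $\lambda=1$ for players of rank $1$ and $\lambda=\frac12$ for the others. In the resulting state each strategy has minimum weight at the view of its player. By Lemma~\ref{lem:additive} it is a best response in $\Gamma$.
\end{proof}

The inequality in~\eqref{eq:aligned} is sharp in the following sense: every pair of cost values that violates it gives rise to a game without a PNE.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$ and $\ell,e,\ell',e'\ge0$ satisfy $0<\alpha(\ell'-\ell)<(1-\alpha)(e-e')$. Then there is a three-player matroid congestion game with mixed objectives that has no PNE and has the following form. Players $2$ and $3$ have rank $1$ and pure preferences. Player $1$ has rank $2$, preference value $\alpha$, and a single pair of exchangeable resources, whose costs at congestion $1$ are $(\ell,e)$ and $(\ell',e')$.
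\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\alpha(\ell'-\ell)<(1-\alpha)(e-e'-3\delta)$. There are four resources, with the following pairs of latency and bottleneck cost.
\[
\begin{array}{l|cccc}
 & a & b & u & z\\ \hline
\text{congestion }1 & (\ell,e) & (\ell',e') & (0,e'+\delta) & (\delta,0)\\
\text{congestion}\ge2 & (\ell,e) & (\ell',e'+3\delta) & (3\delta,e'+\delta) & (\delta,e)
\end{array}
\]
Let $\Sigma_1=\{\{z,a\},\{z,b\}\}$, $\Sigma_2=\{\{b\},\{u\}\}$ and $\Sigma_3=\{\{u\},\{z\}\}$, with $\alpha_2=0$ and $\alpha_3=1$.

In a PNE, player $2$ uses $u$ exactly if player $1$ uses $b$, and player $3$ uses $z$ exactly if player $2$ uses $u$. This leaves two states. In $(\{z,a\},\{b\},\{u\})$, player $1$ can lower her cost from $\alpha(\delta+\ell)+(1-\alpha)e$ to $\alpha(\delta+\ell')+(1-\alpha)(e'+3\delta)$. In $(\{z,b\},\{u\},\{z\})$, she can lower it from $\alpha(\delta+\ell')+(1-\alpha)e$ to $\alpha(\delta+\ell)+(1-\alpha)e$.
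\end{proof}

\section{Convergence}

To obtain bounds that do not depend on the rank, we let players change their ranking of the resources over time. This calls for a process that converges no matter how they choose. The process below is an algorithm, and its steps need not be improvement steps of the game.

Every player $i$ keeps a vector $q^i$ of \emph{quotes}, which she treats as the congestion values. All quotes start at $1$, and every player starts with some strategy. For each resource we fix a linear order of all players. The \emph{ascending process} repeats the following step as long as some resource $r$ satisfies $n_r(S)>\min_j q^j_r$.
\begin{quote}
Among the players with the smallest quote for $r$, let $i$ be the first in the order of $r$. Raise $q^i_r$ by one. If $r\in S_i$, then player $i$ \emph{selects} a resource $s$ with $S_i-r+s\in\Sigma_i$ and moves to this strategy. She may select $s=r$.
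\end{quote}

\begin{theorem}\label{thm:process}
For all initial strategies and all selections, the ascending process stops after at most $n^2|R|$ steps. The final state $S$ satisfies the following for every player $i$ and resource $r$.
\begin{enumerate}
\item We have $n_r(S)\le q^i_r\le n_r(S)+1$.
\item If $i$ is last in the order of $r$, then $q^i_r\le v_r$, where $v$ is her view of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
A quote is raised only if it is below the congestion. So no quote exceeds $n$, which bounds the number of steps. The inequality $n_r(S)\le q^i_r$ is the stopping condition. The other two inequalities are trivial if no step concerns $r$. Otherwise, suppose that the last such step raises a quote from $m$ to $m+1$. The quotes for $r$ never differ by more than one, so they end in $\{m,m+1\}$. At least $m+1$ players use $r$ before this step. Only the player whose quote is raised can leave $r$ in it, and nobody leaves $r$ later. Hence $n_r(S)\ge m$, which proves the first statement.

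The last player $i$ in the order of $r$ always has a smallest quote for $r$. If the step raises her quote, then at least $m$ other players stay on $r$, so $v_r\ge m+1=q^i_r$. If it does not, then $q^i_r=m\le n_r(S)\le v_r$.
\end{proof}

We analyze two rules for a fixed player and drop the index of her quotes. Each rule assigns weights to the resources as a function of her current quotes. She starts with a basis of minimum weight. Whenever she has to select, she takes an admissible resource of minimum weight, evaluated after the raise. The guarantees below hold whatever the other players select.

The \emph{additive rule} with parameter $\lambda\in(0,1]$ uses the weights $L_s(q_s)+\lambda E_s(q_s)$.

\begin{lemma}\label{lem:static}
If a player follows the additive rule and $v$ is her view of the final state, then her final strategy has minimum weight for $L_s(v_s)+\lambda E_s(v_s)$.
\end{lemma}

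\begin{proof}
We show that her strategy $B$ always has minimum weight at her quotes. The lemma then follows from Theorem~\ref{thm:process} and~\eqref{eq:view}. A raise outside $B$ is harmless. Consider a raise on $r\in B$, let $w$ be the old weights, and let $B'$ be any basis. If $r\in B'$, then keeping $B$ is at least as good as $B'$. Otherwise take $s$ from (M2). Since $w(B'-s+r)\ge w(B)$, we have $w(B-r+s)\le w(B')$, and the raise affects neither side of this inequality. So in both cases some selection is at least as good as $B'$.
\end{proof}

The second rule ignores differences in bottleneck cost below twice an estimate of the player's optimum. It is given a set $K\subseteq R$ of resources that are left out of this estimate, because their quotes may grossly overstate their costs. Let
\[
k=\max_{B\in\Sigma_i}|B\cap K|,\qquad \kappa=\sqrt{\max\{k,1\}},\qquad P(q)=\min_{B\in\Sigma_i}C(B\setminus K,q).
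\]
The \emph{doubling rule} uses the weights
\[
w(s)=L_s(q_s)+\frac1\kappa\max\{E_s(q_s),\,2P(q)\}.
\]
Both $P(q)$ and all weights are non-decreasing over time. One raise can now change many weights, so the player's strategy need not remain a minimum weight basis.

\begin{lemma}\label{lem:doubling}
Suppose that a player follows the doubling rule. Let $B$ be her final strategy, $q$ her final quotes and $v$ her view of the final state. Then
\[
C(B,v)\le\bigl(4+5\sqrt k\bigr)\max\{P(q),\OPT(v)\}.
\]
\end{lemma}

\begin{proof}
Write $P=P(q)$ and $Z=\max\{P,\OPT(v)\}$. By Theorem~\ref{thm:process}, the inequalities~\eqref{eq:view} hold. For $r\in B$ let $\tau(r)$ be the last step in which she selected $r$, and let $\tau(r)=0$ if she never did. From time $\tau(r)$ on, $r$ stays in her strategy and its quote stays $q_r$. Let $B_r$, $P_r$ and $w_r$ be her strategy, estimate and weights right after step $\tau(r)$, or initially if $\tau(r)=0$. Let $H_r$ be the span of $B_r-r$ in her matroid. The set $B_r-r+s$ is a basis exactly if $s\notin H_r$, so the rule ensures
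\begin{equation}\label{eq:select}
w_r(r)\le w_r(s)\qquad\text{for all }s\notin H_r .
\end{equation}

\emph{Step 1: for every basis $B'$ there is a bijection $\pi:B\to B'$ with $\pi(r)\notin H_r$ for all $r$.}
Let $X=\{r_1,\dots,r_m\}\subseteq B$ with $\tau(r_1)\ge\dots\ge\tau(r_m)$. For $h<j$ we have $r_j\in B_{r_h}-r_h\subseteq H_{r_h}$, whereas $r_j\notin H_{r_j}$. Therefore
\[
R\supsetneq H_{r_1}\supsetneq H_{r_1}\cap H_{r_2}\supsetneq\dots\supsetneq H_{r_1}\cap\dots\cap H_{r_m}
\]
is a strictly decreasing chain of flats, and its last member has rank at most $d_i-m$. So at least $m$ elements of $B'$ lie outside $H_r$ for some $r\in X$. Hall's theorem gives $\pi$.

\smallskip
\emph{Step 2: all but $k$ resources of $B$ can be charged to $P$.}
For $r\in B$ put
\[
\xi_r=w_r(r)-\frac{2P_r}\kappa=L_r(q_r)+\frac1\kappa\bigl(E_r(q_r)-2P_r\bigr)^+ .
\]
We construct a set $Y\subseteq B$ with $|Y|\le k$ such that
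\begin{equation}\label{eq:charged}
\sum_{r\in B\setminus Y}\xi_r\le2\kappa P\qquad\text{and}\qquad \xi_r\le P\ \text{ for all }r\in B\setminus Y .
\end{equation}
Partition $B$ into $X_0=\{r\in B\mid P_r=0\}$ and, if $P>0$, the classes $X_a=\{r\in B\mid a/2<P_r\le a\}$ for $a=P,P/2,P/4,\dots$. Start with $Y=\emptyset$ and treat the non-empty classes in increasing order of $a$, which is also the order of their selection times.

To treat $X_a$, let $q^*$ be the quotes at time $\max_{r\in X_a}\tau(r)$ and let $B'$ attain $P(q^*)$. Let $L^*$ and $E^*$ be the sum term and the maximum term of $C(B'\setminus K,q^*)$, so $L^*+E^*\le a$. Take $\pi$ from Step~1. For $r\in X_a\cup Y$ with $s=\pi(r)\notin K$, the quotes at time $\tau(r)$ are at most $q^*$, and~\eqref{eq:select} gives
\[
\xi_r\le L_s(q^*_s)+\frac1\kappa(E^*-2P_r)^+ .
\]
The last term vanishes for $r\in X_a$, since $E^*\le a\le2P_r$. For the at most $k$ resources in $Y$ it is at most $E^*/\kappa$. Hence each of these $\xi_r$ is at most $a$, and their sum is at most $L^*+kE^*/\kappa\le\kappa a$. Now replace $Y$ by $\{r\in X_a\cup Y\mid\pi(r)\in K\}$, which has at most $k$ elements. The values $a$ add up to at most $2P$, so the final set $Y$ satisfies~\eqref{eq:charged}.

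\smallskip
\emph{Step 3: the resources of $Y$ can be charged to a best response.}
Let $B'$ attain $\OPT(v)$ and take $\pi$ from Step~1. We construct an injection $\sigma:Y\to B'$ with
\begin{equation}\label{eq:rest}
L_r(v_r)+\frac{E_r(v_r)}\kappa\le L_{\sigma(r)}(v_{\sigma(r)})+\frac{2Z}\kappa .
\end{equation}
For $r\in Y\cap B'$ we can take $\sigma(r)=r$. For $r\in Y\setminus B'$, follow the sequence $r,\pi(r),\pi^2(r),\dots$ until it leaves $B$. As $\pi$ is injective and $r$ is not in its image, the sequence has no repetitions, and sequences with different starting points are disjoint. Let $\sigma(r)\in B'\setminus B$ be its last member. Then $\sigma$ is injective.

Suppose that $r'$ and $s'=\pi(r')$ are consecutive members and both lie in $B$. Since $s'\ne r'$ and $s'\notin H_{r'}$, we have $s'\notin B_{r'}$ and thus $\tau(s')>\tau(r')$. By~\eqref{eq:select} and the monotonicity of the weights, $w_{r'}(r')\le w_{r'}(s')\le w_{s'}(s')$. Chaining these inequalities and applying~\eqref{eq:select} to the last pair shows that $w_r(r)$ is at most the final weight of $s=\sigma(r)$. Because $v_r\le q_r$ and $q_s\le v_s$, we obtain
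\[
L_r(v_r)+\frac{E_r(v_r)}\kappa\le w_r(r)\le L_s(v_s)+\frac1\kappa\max\{E_s(v_s),2P\},
\]
which implies~\eqref{eq:rest}.

\smallskip
\emph{Step 4: the total cost.}
If $k=0$, then $Y=\emptyset$ and $\kappa=1$, so
\[
C(B,v)\le C(B,q)\le2P+\sum_{r\in B}\xi_r\le4P.
\]
If $k\ge1$, then $\kappa=\sqrt k$, and~\eqref{eq:charged} and~\eqref{eq:rest} give
\[
\sum_{r\in B}L_r(v_r)\le2\kappa P+Z+\frac{2kZ}\kappa\le(4\kappa+1)Z .
\]
Moreover, $E_r(v_r)\le(\kappa+2)Z$ for every $r\in B$. For $r\notin Y$ this follows from $\xi_r\le P$, and for $r\in Y$ from~\eqref{eq:rest}. Hence $C(B,v)\le(5\kappa+3)Z$.
\end{proof}

\section{Approximate Pure Nash Equilibria}

We begin with lower bounds. They need only one player who is not aligned.

\begin{theorem}\label{thm:lower}
In each of the following cases there is a matroid congestion game with mixed objectives that has no $\beta$-approximate PNE, in which one player has rank $d$ and all others have rank $1$ and pure preferences:
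\begin{enumerate}
\item $d=2$ and $1\le\beta<(1+\sqrt5)/2$,
\item $d\ge2$ and $1\le\beta<2d/(d+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $\varphi=(1+\sqrt5)/2$. Take the game from the proof of Theorem~\ref{thm:sharp} with $\alpha=\frac12$, $(\ell,e)=(0,\varphi)$ and $(\ell',e')=(1,0)$. Every improvement of player $2$ or $3$ leads from cost $3\delta$ to $\delta$ or from $\delta$ to $0$. So only the two states considered there can be $\beta$-approximate PNE. In these, player $1$ improves by the factors $\frac{\varphi+\delta}{1+4\delta}$ and $\frac{1+\varphi+\delta}{\varphi+\delta}$. Both tend to $\varphi$ as $\delta\to0$.

\item Let $\theta=2/(d+1)$ and $\delta>0$. The resources are $u$ and $a_j,b_j$ for $1\le j\le d$, with the following pairs of latency and bottleneck cost.
\[
\begin{array}{l|ccc}
 & a_j & b_j\\ \hline
\text{congestion }1 & (\delta,0) & (\theta,0)\\
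\text{congestion}\ge2 & (\delta,1) & (\theta,3\delta)
\end{array}
\qquad
\begin{array}{l|c}
 & u\\ \hline
\text{congestion}<d & (0,\delta)\\
\text{congestion}\ge d & (3\delta,\delta)
\end{array}
\]
Player $1$ has $\alpha_1=\frac12$ and takes one resource from each pair $\{a_j,b_j\}$. For each $j$ there is a bottleneck player ($\alpha=0$) who chooses between $b_j$ and $u$, and a latency player ($\alpha=1$) who chooses between $u$ and $a_j$.

Suppose that there is a $\beta$-approximate PNE, and that player $1$ uses $m$ of the resources $b_j$ in it. As in the first case, all other players play best responses. So exactly $m$ bottleneck players use $u$. Let $h$ latency players use $u$. If $h>0$, then $m+h\le d-1$. In particular some latency player is not on $u$, which forces $m+h\ge d-1$.

We scale the cost of player $1$ by $2$. If $m=d$, she pays at least $d\theta=2-\theta$ and can reach $1+d\delta$ or less by taking all $a_j$. If $m<d$, then $h=d-1-m$, so exactly $m+1$ of the resources $a_j$ carry a latency player. She uses $d-m$ of the resources $a_j$ and hence shares one of them. Her cost is therefore at least
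\[
1+m\theta=(1-\theta)+(m+1)\theta\ge(2-\theta)\min\{1,(m+1)\theta\}.
\]
She can take all $a_j$, or take $b_j$ exactly where $a_j$ carries a latency player. The better of these strategies costs at most $\min\{1,(m+1)\theta\}+(d+3)\delta$. Since $2-\theta=2d/(d+1)>\beta$, she is not $\beta$-satisfied if $\delta$ is small enough.\qedhere
\end{enumerate}
\end{proof}

We now come to the main result. Recall that a resource is \emph{contested} if it occurs in strategies of at least two players who are not aligned. Let $\rho(d)=\frac12(1+\sqrt{4d-3})$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a matroid congestion game with mixed objectives and let $\gamma\ge1$. Let $K$ be the set of contested resources that do not have $\gamma$-bounded jumps, and let $k_i=\max_{B\in\Sigma_i}|B\cap K|$. One can compute in polynomial time a state in which
\begin{enumerate}
\item every aligned player plays a best response, and
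\item every other player $i$ is $\min\bigl\{\rho(d_i),\,(4+5\sqrt{k_i})\,\gamma\bigr\}$-satisfied.
\end{enumerate}
\end{theorem}

\begin{proof}
We run the ascending process. If exactly one player who is not aligned can use a resource, we put her last in the order of that resource. The orders are otherwise arbitrary.
\begin{enumerate}
\item An aligned player follows the additive rule, with $\lambda=1$ if her rank is $1$ and $\lambda=\frac12$ otherwise. By Lemmas~\ref{lem:static} and~\ref{lem:additive} she ends with a best response.

\item Let $i$ be a player who is not aligned. If the minimum equals $\rho(d_i)$, she follows the additive rule with $\lambda=1/\rho(d_i)$. Since $\rho(d_i)^2-\rho(d_i)=d_i-1$, we have $1+(d_i-1)\lambda=1/\lambda=\rho(d_i)$, and the same two lemmas show that she is $\rho(d_i)$-satisfied.

Otherwise she follows the doubling rule with the set $K$. Let $q$ be her final quotes and $v$ her view of the final state. Consider a resource $r\notin K$ that occurs in one of her strategies. If $r$ is not contested, then she is last in its order, and $q_r\le v_r$ by Theorem~\ref{thm:process}. If $r$ is contested, then it has $\gamma$-bounded jumps, and $q_r\le v_r+1$ by~\eqref{eq:view}. In both cases $L_r(q_r)\le\gamma L_r(v_r)$ and $E_r(q_r)\le\gamma E_r(v_r)$. Hence $P(q)\le\gamma\,\OPT(v)$, and Lemma~\ref{lem:doubling} gives the claim.
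\end{enumerate}
There are at most $n^2|R|$ steps. The number $k_i$ is the rank of $K$ in the matroid of player $i$. To compute $P(q)$, set all costs on $K$ to zero, try each bottleneck value as an upper limit, and find a basis of minimum latency within this limit by the greedy algorithm. The weights of a player involve only one square root of an integer, so they can be compared exactly in polynomial time.
\end{proof}

\begin{corollary}\label{cor:main}
In a matroid congestion game with mixed objectives, a $\beta$-approximate PNE can be computed in polynomial time for
\begin{enumerate}
\item $\beta=\rho(d)<\sqrt d+\frac12$, if all ranks are at most $d$,
\item $\beta=4+5\sqrt k$, if no strategy contains more than $k$ contested resources,
\item $\beta=4\gamma$, if all contested resources have $\gamma$-bounded jumps.
\end{enumerate}
\end{corollary}

Since $\rho(2)=(1+\sqrt5)/2$, the first bound is optimal for $d=2$ by Theorem~\ref{thm:lower}. For games of unbounded rank without contested resources, the optimal factor lies between $2$ and $4$.

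If all resources have bounded jumps and we only ask for existence, the third bound can be lowered. Instead of raising the thresholds of the players online, we determine them by a fixed point.

\begin{theorem}\label{thm:fixed}
A matroid congestion game with mixed objectives in which all resources have $\gamma$-bounded jumps has a $\max\{\gamma,1+\sqrt\gamma\}$-approximate PNE.
\end{theorem}

\begin{proof}
Extend all cost functions to $[1,n]$ by linear interpolation. For a player $i$ and $p\in[1,n]^R$ define
\begin{align*}
t_i(p)&=\min_{B\in\Sigma_i}\Bigl(\frac1{\sqrt\gamma}\sum_{r\in B}L_r(p_r)+\max_{r\in B}E_r(p_r)\Bigr),\\
w_{i,r}(p)&=L_r(p_r)+\bigl(E_r(p_r)-t_i(p)\bigr)^+ .
\end{align*}
These functions are continuous. We first find a vector $p$ and a state $S$ such that $n_r(S)\le p_r\le n_r(S)+1$ for all $r$ and every $S_i$ has minimum weight for $w_i(p)$.

Let $Q_i$ be the base polytope of player $i$. For $x\in Q_1\times\dots\times Q_n$ put $y_r=\sum_i x_{i,r}\in[0,n]$. Map $(x,p)$ to the set of all $(x',p')$ such that each $x'_i$ minimizes $\sum_r w_{i,r}(p)\,x'_{i,r}$ over $Q_i$ and
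\[
p'_r\in[1,n],\qquad \lceil y_r\rceil\le p'_r\le\lfloor y_r\rfloor+1\qquad\text{for all }r\in R .
\]
This correspondence has a compact convex domain and non-empty convex values. Its graph is closed, because the weights are continuous, the ceiling function is lower semicontinuous and the floor function is upper semicontinuous. By Kakutani's theorem~\cite{KA41} it has a fixed point $(x,p)$.

To round $x$, we use two matroids on $N\times R$. The first is the direct sum of the players' matroids, whose bases are the states. The bases of the second are the sets of size $\sum_i d_i$ that contain between $\lfloor y_r\rfloor$ and $\lceil y_r\rceil$ elements of $N\times\{r\}$ for every $r$. This is a generalized partition matroid. Its defining constraints form a laminar, and hence totally unimodular, system, so together with the bounds $0$ and $1$ they describe its base polytope. Thus $x$ lies in both base polytopes. By (M3), it is a convex combination of states with $\lfloor y_r\rfloor\le n_r(S)\le\lceil y_r\rceil$ for all $r$. Let $S$ be one with a positive coefficient. Then $n_r(S)\le p_r\le n_r(S)+1$. Each $S_i$ has minimum weight, since $x_i$ does.

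Now fix a player $i$ with view $v$ and put $t=t_i(p)$. Let $B'$ attain $\OPT(v)$, and let $L'$ and $E'$ be the sum term and the maximum term of $C(B',v)$. For every strategy $B$ and every vector $q$,
\begin{equation}\label{eq:threshold}
C(B,q)\le t+\sum_{r\in B}\Bigl(L_r(q_r)+\bigl(E_r(q_r)-t\bigr)^+\Bigr).
\end{equation}
We distinguish two cases.
\begin{enumerate}
\item Suppose that $E'\le t$. By~\eqref{eq:view}, the strategy $S_i$ minimizes the sum in~\eqref{eq:threshold} also for $q=v$. For $B'$ this sum equals $L'$, so $c_i(S)\le t+L'$. Since $p_r\le v_r+1$ and jumps are bounded, using $B'$ in the definition of $t$ gives $t\le\sqrt\gamma\,L'+\gamma E'$. Hence $c_i(S)\le(1+\sqrt\gamma)L'+\gamma E'$.

\item Suppose that $E'>t$. A basis that attains $t_i(p)$ has maximum term at most $t$ and sum term at most $\sqrt\gamma\,t$ at $p$. So its weight, and therefore that of $S_i$, is at most $\sqrt\gamma\,t$. By~\eqref{eq:view} and~\eqref{eq:threshold}, $c_i(S)\le C(S_i,p)\le(1+\sqrt\gamma)\,t<(1+\sqrt\gamma)E'$.
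\end{enumerate}
In both cases $c_i(S)\le\max\{\gamma,1+\sqrt\gamma\}\,(L'+E')$.
\end{proof}

For linear costs with non-negative coefficients, Theorem~\ref{thm:fixed} gives the factor $1+\sqrt2$. This is below the lower bound of $3$ that holds for linear costs without the matroid property~\cite{FLS16}. We also note that our proofs of upper bounds never compare the costs of different players. They apply unchanged to the player-specific model of~\cite{TA24}, if the jump condition on a resource is required of every player's cost functions.

\section{Conclusions}

In a matroid congestion game with mixed objectives, all aligned players can be given best responses while every other player is within a factor of $\sqrt d+\frac12$ of hers. The dependence on the rank disappears unless a strategy contains many resources that are both contested and subject to large cost jumps. The main open question is whether a constant factor can be guaranteed for arbitrary costs, where our lower bounds only approach $2$. It also remains to find the optimal factor for linear costs, and to close the gap between the factor $1+\sqrt2$ that exists for them and the factor $8$ that we can compute.

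\end{document}
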